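# Secure Gaussian Field Codes That Decode Almost as Fast as They Encode

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian random fields have been proposed as wiretap codes because they show an *all-or-nothing* transition, but the proposed decoder searches over all inputs. We ask whether a field that hides its input from the eavesdropper must be hard to invert for the legitimate receiver. It need not be. We take the covariance of fractional Brownian motion with a small Hurst index, delete its linear term and truncate it. With real-valued inputs and an ordinary outer error-correcting code, such fields achieve every rate below the secrecy capacity of the Gaussian wiretap channel. At block length $N$, the field is inverted at the cost of $O(\log N)$ encodings. The block error probability and the unnormalized leakage vanish, on average over the public field. No hashing, power allocation or spatial coupling is used. The degree of the field is independent of $N$, but grows at least exponentially in the inverse gap to capacity.

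## I. Preliminaries

Random polynomial maps were used for channel coding by Sourlas [3] and for encryption by Fyodorov [4]. Bereyhi, Loureiro, Krzakala, Müller and Schulz-Baldes [1], [2] proposed Gaussian fields with covariance $Pu^\lambda$, $\lambda\ge3$, for the wiretap channel. Their analysis uses the replica method, and their decoder sums over exponentially many inputs. They leave a message passing decoder to future work.

That program meets an obstacle. The covariance $u^\lambda$ is flat at zero overlap. This keeps the eavesdropper in the "nothing" phase, but it also gives the legitimate receiver nowhere to start (see Proposition 3). Other all-or-nothing transitions likewise come with a wide phase in which recovery is possible but appears to be hard [5]. This raises a question: *is there any covariance function for which the same field is secure against one receiver and easy to invert for the other?*

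### A. Contributions and Related Work

We construct such a covariance for every two distinct noise levels. At the lower level, an iterative decoder recovers the input with high accuracy. At the higher level, the Bayes estimate is asymptotically zero. The two levels may be arbitrarily close, so an all-or-nothing transition does not force a hard phase of any fixed width. The resulting codes approach the secrecy capacity. The proofs do not use the replica method.

Polynomial-time codes achieving this capacity are known from hashing [6] and polar lattices [7], and are much cheaper than ours. Our contribution concerns what a single isotropic field can do. For sparse superposition codes, the hard phase is removed by power allocation or spatial coupling [8]. Here all data coordinates and all channel uses are treated alike.

Several ingredients are borrowed:

- Shaping a degree distribution to flatten a potential is the principle of irregular erasure codes [9].
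- Algorithms with orthogonal increments are due to Subag [10]; see [11] for Gaussian polynomial systems without a planted signal. Our analysis adapts Bolthausen's conditioning [12].
- Gaussian signalling on lattice cosets follows [13], and our rounding rule is the triangular dither of [14].
- The secrecy proof uses a Guerra-type bound [15] at fixed overlap with the signal, as in [16]. It also uses Hermite expansions [17], in the manner of small subgraph conditioning [18].

### B. Notation

Logarithms are natural. We use the ordinary inner product, so the inputs of a field are unit vectors. We write $\hat r=r/\|r\|$, and $a\asymp b$ if $a=O(b)$ and $b=O(a)$. The letter $\omega$ denotes a standard Gaussian variable.

### C. Gaussian Random Fields

**Definition 1.** Let $\Phi(u)=\sum_{d=2}^{\lambda}c_du^d$ with $c_d\ge0$, and put $\phi(x)=\bigoplus_d\sqrt{c_d}\,x^{\otimes d}$. The Gaussian field with covariance $\Phi$ is $\mathcal V(x)=A\phi(x)$, where $A$ has $N$ rows and i.i.d. standard Gaussian entries.

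The $N$ entries of $\mathcal V$ are independent Gaussian processes with covariance $\langle\phi(x),\phi(x')\rangle=\Phi(\langle x,x'\rangle)$. For fixed $\lambda$, a product $\nabla\mathcal V(x)^{\mathsf T}r$ with the transposed Jacobian costs a constant multiple of one evaluation of $\mathcal V$.

## II. Statement of Main Result

A message $M$ is mapped at random to a unit vector $s$, and $\mathcal V(s)$ is transmitted. The field is public and independent of $M$ and $s$. We take $\Phi(1)=P$, so the average power is $P$. The legitimate receiver and the eavesdropper observe
$$y_{\rm B}=\mathcal V(s)+w_{\rm B},\qquad y_{\rm E}=\mathcal V(s)+w_{\rm E},$$
with white Gaussian noise of variances $0<\sigma_{\rm B}^2<\sigma_{\rm E}^2$. For $i\in\{{\rm B},{\rm E}\}$, put
$$C_i=\tfrac12\log(1+P/\sigma_i^2),\qquad v_i(m)=\sigma_i^2+P-\Phi(m).$$

### A. Reliable and Secure Transmission

We call a sequence of codes *reliable* if $\max_a\Pr\{\hat M\ne a\mid M=a\}\to0$. We call it *secure* if $\sup I(M;y_{\rm E}\mid\mathcal V)\to0$, the supremum being over all message distributions. Both quantities are averaged over the field, and the leakage is not divided by $N$. The secrecy capacity is $C_{\rm S}=C_{\rm B}-C_{\rm E}$ [19].

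### B. Secure Coding via Fractional Fields

The scheme has a slack $\tau\in(0,1)$ and a Hurst index $h>0$, both small. Set
$$\rho=\frac h{1+\tau},\qquad K=\lceil\rho N\rceil,\qquad \Delta=e^{-(C_{\rm E}+\tau)/\rho},\qquad q^\star=1-e^{-2(C_{\rm B}-\tau)/h}.$$
Let $B$ be the largest integer with $2^{-B}\Delta\ge e^{-(C_{\rm B}-2\tau)/h}$.

With $V=P+\sigma_{\rm B}^2$, consider
$$\Phi_\infty(u)=V\big[1-hu-(1-u)^h\big]=\sum_{d\ge2}\bar c_du^d. \tag{1}$$
On the sphere, $(1-u)^h$ is proportional to $\|x-x'\|^{2h}$, the increment variance of fractional Brownian motion. The $\bar c_d$ are positive, and their sum $V(1-h)$ exceeds $P$ for small $h$. Let $\lambda$ be the first degree at which the partial sum reaches $P$. We obtain $\Phi$ by truncating (1) at degree $\lambda$ and lowering the last coefficient so that $\Phi(1)=P$.

The outer code is binary, has length $KB$ and rate at least $1-\tau$, and corrects any fraction $f(\tau)>0$ of errors. Such codes with polynomial-time encoding and decoding exist for every $\tau$ [20].

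The transmitter proceeds as follows.

1. It applies the outer code to $M$ and groups the bits into symbols $b_1,\dots,b_K\in\{0,\dots,2^B-1\}$.
2. It draws a private standard Gaussian key $k\in\mathbb R^K$ and rounds each $k_i$ at random to a point $g_i$ of $\Delta(\mathbb Z+2^{-B}b_i)$. If $p$ is the nearest such point and $k_i=p+\Delta t$, then $g_i=p\pm\Delta$ with probabilities $(\frac12\pm t)^2/2$, and $g_i=p$ otherwise. It repeats this step until $\|g\|^2\ge K$.
3. It sends $\mathcal V(s)$, where
$$s=\Big(K^{-1/3},\ \sqrt{1-K^{-2/3}}\ \hat g\Big)\in\mathbb R^{K+1}.$$

The first coordinate of $s$ is a vanishing pilot. Let $e_1$ be its direction.

The receiver uses a deterministic schedule. Put $q_0=0$, $q_1=K^{-2/3}$ and
$$\delta_t=\Phi'(q_t)-\Phi'(q_{t-1}),\qquad \gamma_t=\frac{N\delta_t}{Kv_{\rm B}(q_t)},\qquad \frac1{1-q_{t+1}}=\frac1{1-q_t}+\gamma_t. \tag{2}$$
Let $\alpha_t=\sqrt{q_t-q_{t-1}}$, and let $T$ be the first index with $q_T>q^\star$.

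1. Starting from $u_0=0$, it computes for $t=1,\dots,T-1$
$$u_t=u_{t-1}+\alpha_te_t,$$
$$r_t=y_{\rm B}-\mathcal V(u_t)+\sum_{j=1}^{t-1}\frac{1-q_t}{1-q_j}\,\alpha_{j+1}\kappa_j\,\hat r_j, \tag{3}$$
$$\kappa_te_{t+1}=\Pi_t\big[\nabla\mathcal V(u_t)-\nabla\mathcal V(u_{t-1})\big]^{\mathsf T}\hat r_t. \tag{4}$$
Here $\Pi_t$ projects onto the orthogonal complement of $e_1,\dots,e_t$, and $\kappa_t>0$ makes $e_{t+1}$ a unit vector.
2. It multiplies the last $K$ entries of $u_T=u_{T-1}+\alpha_Te_T$ by $\sqrt{K(1+\Delta^2/4)}$ and rounds them to $2^{-B}\Delta\mathbb Z$. It reads the symbols modulo $\Delta$ and runs the outer decoder.

### C. The Main Result

**Result 1.** *Let $P>0$, $0<\sigma_{\rm B}<\sigma_{\rm E}$ and $R<C_{\rm S}$. Fix $\tau$ small enough, then fix $h$ small enough, and let $N\to\infty$. The scheme has rate at least $R$ nats and the following properties.*

1. *It is reliable and secure.*
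2. *The decoder uses $O(\log N)$ evaluations of $\mathcal V$ and Jacobian products, $O(N\log^2N)$ further real arithmetic operations, and one outer decoding.*
3. *(All.) With probability tending to one, $\|u_T-s\|^2\le e^{-2(C_{\rm B}-\tau)/h}+o(1)$.*
4. *(Nothing.) Even if the message is revealed to the eavesdropper, $\mathbb E\,\|\mathbb E[s\mid y_{\rm E},\mathcal V,M]\|^2\to0$.*

*Proof.* See Section V.

Some remarks are in order.

- Decoding takes $O(NK^\lambda\log N)$ operations besides the outer decoder, so it is polynomial in $N$. However, $\lambda\asymp e^{2C_{\rm B}/h}$ and we need $h<\tau$. The scheme is not practical.
- For uniform messages, Markov's inequality shows that most realizations of the field have vanishing error and leakage, and power $P+o(1)$.
- Each step (4) gives a fresh linear measurement of the current error, as in the Schalkwijk–Kailath scheme [21]. The changing Jacobian plays the part of feedback.
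- The choice (1) has a heuristic origin, which the proofs do not use. For a spherical input, the energy function of [1] becomes $\frac12\log v_{\rm B}(m)-\frac\rho2[\log(1-m)+m]$ up to a constant. It is flat when $v_{\rm B}(m)\propto(1-m)^\rho e^{\rho m}$, and (1) approximates this for small $h$.

## III. Asymptotics of the Coding Scheme

### A. The Covariance Function

**Lemma 1.** *For fixed $\tau<C_{\rm B}$ and small $h$, the coefficients $c_d$ are nonincreasing, $c_d\le Vh/d$, and $c_2=Vh(1-h)/2$. Moreover,*
$$(1-q)^2\,\Phi''(q)>\rho\,v_{\rm B}(q)\qquad\text{for }0\le q\le q^\star. \tag{5}$$

*Proof.* Let $\pi_n=\prod_{j=1}^n(1-h/j)$. The binomial series gives $\bar c_d=Vh\pi_{d-1}/d=V(\pi_{d-1}-\pi_d)$. It also gives $\pi_\lambda\le e^{-2C_{\rm B}}-h<\pi_{\lambda-1}$. Since $\log\pi_n=-h\log n+O(h)$ uniformly in $n$, we get $\lambda\asymp e^{2C_{\rm B}/h}$. The claims about $c_d$ follow.

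Put $x=1-q^\star$, so that $\lambda x\asymp e^{2\tau/h}$. On $[0,q^\star]$, both $\Phi_\infty-\Phi$ and its second derivative are at most
$$V\sum_{d\ge\lambda}d^2(1-x)^{d-2}=O\big(x^{-3}e^{-\lambda x/2}\big)=o(h).$$
Hence, uniformly on this interval,
$$(1-q)^2\Phi''(q)=Vh(1-h)(1-q)^h+o(h),\qquad v_{\rm B}(q)=V(1-q)^h+O(h).$$
As $(1-q)^h\ge e^{-2C_{\rm B}}$, the ratio of these quantities is $h(1+o(1))=(1+\tau+o(1))\rho$. ∎

### B. Asymptotic Characterization of the Decoder

**Proposition 1.** *Let $\Phi$ be any covariance as in Definition 1 that satisfies (5) for some $q^\star\in(0,1)$, and let $K/N\to\rho>0$. Then $T=O(\log K)$. Uniformly over unit vectors $s$ with $\langle s,e_1\rangle=K^{-1/3}$, we have $\|u_T-s\|^2\le1-q^\star+o(1)$ with probability tending to one.*

*Proof.* Constants may depend on $\Phi,\rho,q^\star$ and $\sigma_{\rm B}$. We write $v=v_{\rm B}$ and $w=w_{\rm B}$.

*Step 1: The schedule.* For some $\theta_1>1$ and all large $N$, (5) holds with $\theta_1K/N$ in place of $\rho$. Put $\gamma_0=q_1/(1-q_1)$. Since $v$ is decreasing, for $1\le t<T$,
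$$\gamma_t\ge\theta_1\int_{q_{t-1}}^{q_t}\frac{dq}{(1-q)^2}=\theta_1\gamma_{t-1}.$$
Also $\gamma_t=O(1)$. Hence $T=O(\log K)$ and $1-q_T\asymp1$. By (2),
$$\alpha_{t+1}^2=\frac{\gamma_t(1-q_t)^2}{1+\gamma_t(1-q_t)}. \tag{6}$$
Condition (5) gives $\Phi''(0)>0$, so $\Phi''\asymp1$ on $[0,1]$. Together with the geometric growth of $\gamma_t$, this yields
$$\gamma_t\asymp\delta_t\asymp\alpha_t^2\asymp\alpha_{t+1}^2\asymp q_t,\qquad \sum_{t\le T}\alpha_t=O(1). \tag{7}$$

*Step 2: Orthogonality.* Define
$$a_t=\langle s,e_t\rangle,\qquad m_t=\langle s,u_t\rangle,\qquad z_t=\Pi_ts,\qquad n_t=\|z_t\|^2.$$
Let $\mathcal S_t$ be the orthogonal complement of $s,e_1,\dots,e_t$. Let $D_t=\nabla\phi(u_t)-\nabla\phi(u_{t-1})$.

Note that $\langle u_i,u_j\rangle=q_{\min(i,j)}$. Differentiating the covariance gives, for $b\perp e_1,\dots,e_t$, all $x,b'$, and $j\le t$,
$$\langle D_tb,\phi(x)\rangle=\big[\Phi'(\langle u_t,x\rangle)-\Phi'(\langle u_{t-1},x\rangle)\big]\langle b,x\rangle, \tag{8}$$
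$$\langle D_tb,D_jb'\rangle=\mathbb 1\{j=t\}\,\delta_t\langle b,b'\rangle. \tag{9}$$
Thus $D_t/\sqrt{\delta_t}$ maps $\mathcal S_t$ isometrically onto a space $\mathcal H_t$, and these spaces are mutually orthogonal. Splitting (4) along $z_t$ and $\mathcal S_t$ gives
$$\kappa_te_{t+1}=\frac{\zeta_t}{n_t}z_t+\sqrt{\delta_t}\,f_t, \tag{10}$$
where
$$\zeta_t=\langle\hat r_t,AD_tz_t\rangle,\qquad f_t=\delta_t^{-1/2}\,\Pi_{\mathcal S_t}D_t^{\mathsf T}A^{\mathsf T}\hat r_t.$$

*Step 3: Resampling.* Let $\tilde f_t$ be the projection onto $\mathcal S_t$ of a new independent standard Gaussian vector. Put $A_0=A$ and
$$A_t=A_{t-1}+\delta_t^{-1/2}\,\hat r_t\,\big(D_t(\tilde f_t-f_t)\big)^{\mathsf T}.$$
This replaces the component of $A$ in $\hat r_t\otimes\mathcal H_t$ by a fresh one. Let $\mathcal R_t$ be the span of
$$\phi(s),\qquad \phi(u_i),\qquad D_iz_i,\qquad D_j\Pi_{\mathcal S_j}u_i\qquad(j<i\le t).$$
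By (8) and (9), $\mathcal H_t\perp\mathcal R_t$. The same identities show that $A_{t-1}$ agrees with $A$ on $\phi(s)$ and on $D_tz_t$, and that
$$A\phi(u_t)=A_{t-1}\phi(u_t)+\sum_{j<t}\sqrt{\delta_j}\,\langle f_j-\tilde f_j,u_t\rangle\,\hat r_j. \tag{11}$$

Let $\mathcal F_t$ be generated by $w$, by $f_1,\dots,f_{t-1}$ and by the restriction of $A_{t-1}$ to $\mathcal R_t$. We have $\sqrt{\delta_j}\langle\tilde f_j,u_t\rangle=\hat r_j^{\mathsf T}A_{t-1}D_j\Pi_{\mathcal S_j}u_t$. So, by (11) and induction, $r_t$ and $\zeta_t$ are $\mathcal F_t$-measurable.

We claim that, given $\mathcal F_t$, the restriction of $A_{t-1}$ to $\mathcal R_t^\perp$ is standard Gaussian. This is clear for $t=1$. Suppose it holds for $t$.

- The vector $f_t$ represents the component of $A_{t-1}$ in $\hat r_t\otimes\mathcal H_t$. It is therefore conditionally standard Gaussian in $\mathcal S_t$ and independent of the other components.
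- After the replacement, $A_t$ is unchanged on $\mathcal R_t$. On $\mathcal R_t^\perp$ it is standard Gaussian given $(\mathcal F_t,f_t)$.
- By (10), $(\mathcal F_t,f_t)$ determines $\mathcal R_{t+1}$. Revealing $A_t$ on the new directions thus produces fresh independent Gaussian vectors, and the claim holds for $t+1$.

Let $\tilde A=A_{T-1}$, which agrees with $A_{t-1}$ on $\mathcal R_t$. We have shown that $\tilde A$ maps an orthonormal basis of $\mathcal R_{T-1}$ to $O(\log^2K)$ independent standard Gaussian vectors, independent of $w$. Put $\iota=K^{-2/5}$. With probability $1-o(1)$, for all unit $x,x'\in\mathcal R_{T-1}$ and all $j<t<T$,
$$\tfrac1N\langle\tilde Ax,\tilde Ax'\rangle=\langle x,x'\rangle+O(\iota),\qquad \tfrac1N\langle\tilde Ax,w\rangle=O(\iota),\qquad \tfrac1N\|w\|^2=\sigma_{\rm B}^2+O(\iota),$$
and also $|\langle\tilde f_j,u_t\rangle|\le\log K$ and $\|f_i\|^2=K(1+O(\iota))$ for every $i<T$. The bound on $\langle\tilde f_j,u_t\rangle$ holds because, given $(A,w)$, this variable is centered Gaussian with variance at most one. We work on this event from now on.

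*Step 4: The overlaps.* Let $\varepsilon_t=\max_{j\le t}|a_j/\alpha_j-1|$, so that $\varepsilon_1=0$. Suppose $\varepsilon_t$ is below a small constant. Then, for $j\le t$,
$$m_j=q_j+O(\varepsilon_tq_j),\qquad n_j=1-q_j+O(\varepsilon_tq_j).$$
By (10), $\sqrt{\delta_j}f_j=\kappa_j(e_{j+1}-a_{j+1}z_j/n_j)$. Also $\langle z_j,u_t\rangle=m_t-m_j$. Put $\tilde r_t=w+\tilde A(\phi(s)-\phi(u_t))$. Inserting (11) into (3) gives
$$r_t-\tilde r_t=\sum_{j<t}\Big(\kappa_j\Big[a_{j+1}\frac{m_t-m_j}{n_j}-\alpha_{j+1}\frac{q_t-q_j}{1-q_j}\Big]+\sqrt{\delta_j}\langle\tilde f_j,u_t\rangle\Big)\hat r_j.$$
The square bracket is $O(\varepsilon_tq_t)$. Moreover $\kappa_j^2=\zeta_j^2/n_j+\delta_j\|f_j\|^2=O(N\delta_j)$, since $|\zeta_j|\le\|\tilde AD_jz_j\|$. By (7),
$$\|r_t-\tilde r_t\|=\sqrt N\,O(\varepsilon_tq_t+\iota).$$

Step 3 and (8) give
$$\tfrac1N\|\tilde r_t\|^2=\sigma_{\rm B}^2+P-2\Phi(m_t)+\Phi(q_t)+O(\iota)=v(q_t)+O(\varepsilon_tq_t+\iota),$$
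$$\tfrac1N\langle\tilde r_t,\tilde AD_tz_t\rangle=\big[\Phi'(m_t)-\Phi'(m_{t-1})\big]n_t+O(\iota\alpha_t).$$
Since $m_t-m_{t-1}=\alpha_ta_t$ and $\Phi''$ is Lipschitz and bounded below, the last square bracket equals $\delta_t(a_t/\alpha_t)(1+O(\varepsilon_tq_t))$. Also $\iota/\alpha_t=O(K^{-1/15})$. Write $\chi=\varepsilon_t\alpha_t+K^{-1/15}$. Combining these estimates with (7), we obtain
$$\zeta_t=\sqrt{K\delta_t\gamma_t}\,(1-q_t)\Big[\frac{a_t}{\alpha_t}+O(\chi)\Big],\qquad \kappa_t^2=K\delta_t\big[1+\gamma_t(1-q_t)\big](1+O(\chi)).$$
By (10), $a_{t+1}=\zeta_t/\kappa_t$. Comparison with (6) shows that $a_{t+1}/\alpha_{t+1}=a_t/\alpha_t+O(\chi)$. Hence
$$\varepsilon_{t+1}\le(1+C\alpha_t)\varepsilon_t+CK^{-1/15}.$$
Since $\sum\alpha_t=O(1)$, induction gives $\varepsilon_T=O(K^{-1/15}\log K)$, which also justifies the smallness assumption. Finally,
$$\|s-u_T\|^2=1-2m_T+q_T=1-q_T+o(1).\qquad∎$$

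## IV. All-or-Nothing Phenomenon

We now turn to the eavesdropper. In this section $y=y_{\rm E}$, $\sigma=\sigma_{\rm E}$, $v=v_{\rm E}$ and $v_0=P+\sigma^2$. We take $\tau$ so small that
$$\theta=(1+\tau)\,V/v_0<1,$$
and put $\theta'=(1+\theta)/2$.

### A. The Inputs

Let $\mu_a$ be the law of $s$ given $M=a$.

**Lemma 2.** *For large $K$, the following hold uniformly over messages $a,a'$.*

*(a) For every unit vector $u$ and $t\in[0,1]$,*
$$\mu_a\{|\langle s,u\rangle|\ge t\}\le2\big(\sqrt{1-t^2}+2\Delta\big)^{K-1}. \tag{12}$$

*(b) Let $m=\langle s,s'\rangle$ for independent $s\sim\mu_a$ and $s'\sim\mu_{a'}$. Then $\sqrt K\,m\to\omega$ in distribution, and*
$$\Pr\{|m|\ge t+K^{-2/3}\}\le4e^{-Kt^2/(2+5\Delta^2)}.$$

*Proof.* Consider one draw of $g$. Given $k_i$, the error $g_i-k_i$ has mean $0$, variance $\Delta^2/4$ and modulus at most $3\Delta/2$, whatever the symbol. So the $g_i$ are independent and centered, with common variance $1+\Delta^2/4$. By Hoeffding's lemma they are sub-Gaussian with variance proxy $1+9\Delta^2/4$. The draw is accepted with probability $1-o(1)$, so acceptance increases probabilities by at most a factor two. Part (b) follows from $\|g\|^2\ge K$, the law of large numbers and Lyapunov's theorem.

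For (a), the sine of the angle is a metric on lines. The distance between the lines of $s$ and $(0,k)$ is at most $K^{-1/3}+\|g-k\|/\|g\|\le2\Delta$. The line of $(0,k)$ lies within distance $x$ of a given line with probability at most $x^{K-1}$. Indeed, in $\mathbb R^K$ the squared sine has law ${\rm Beta}(\frac{K-1}2,\frac12)$, which stochastically dominates ${\rm Beta}(\frac{K-1}2,1)$. ∎

### B. Likelihood Ratios

Under the null law $\mathbb Q$, let $y\sim\mathcal N(0,v_0I)$ be independent of $\mathcal V$. The law $\mathbb P_s$ of $(\mathcal V,y)$ with input $s$ has density
$$\ell(s)=(v_0/\sigma^2)^{N/2}\exp\Big(-\frac{\|y-\mathcal V(s)\|^2}{2\sigma^2}+\frac{\|y\|^2}{2v_0}\Big)$$
with respect to $\mathbb Q$. With $H_j$ the orthonormal Hermite polynomials, Mehler's formula gives
$$\ell(s)=\prod_{n=1}^N\sum_{j\ge0}(P/v_0)^{j/2}H_j\big(y_n/\sqrt{v_0}\big)H_j\big(\mathcal V_n(s)/\sqrt P\big).$$
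Let $\ell_J(s)$ collect the terms whose indices sum to at most $J$. With $m=\langle s,s'\rangle$ and $\xi(m)=\log(v_0/v(m))$, orthogonality gives
$$\mathbb E_{\mathbb Q}\,\ell(s)\ell(s')=e^{N\xi(m)}, \tag{13}$$
$$\mathbb E_{\mathbb Q}\,\ell(s)\ell_J(s')=\mathbb E_{\mathbb Q}\,\ell_J(s)\ell_J(s')=\sum_{j\le J}\binom{N+j-1}{j}\Big(\frac{\Phi(m)}{v_0}\Big)^j. \tag{14}$$

### C. The Nothing Phase

**Proposition 2.** *There is $\eta\in(0,\frac12)$ such that the following hold for every small enough $h$. First,*
$$\xi(m)\le\theta'\rho\,m^2/2\qquad\text{for }-1\le m\le\eta. \tag{15}$$
*Second, there is $c>0$ such that, for large $N$, every unit vector $s$ and every message $a$,*
$$\mathbb P_s\Big\{\int_{|\langle s,s'\rangle|>\eta}\ell(s')\,\mu_a(ds')>e^{-cN}\Big\}\le e^{-cN}. \tag{16}$$

*Proof.* Let $\psi(m)=-\log(1-m)-m$. Lemma 1 gives
$$\frac{\Phi(m)}{v_0}\le\theta\rho\,\psi(m)\quad(0\le m<1),\qquad 0\le\Phi(m)\le c_2m^2\quad(-1\le m\le0), \tag{17}$$
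the second because the series alternates. Set $c_0=2V/\sigma^2+\log4$. Choose $\eta$, independently of $h$, so that
$$\frac{\theta}{1-\eta}<\theta',\qquad \frac{1-\theta}2\log\frac1\eta>c_0.$$
Then (15) follows from (17) for small $h$.

For (16), divide the range of $m=\langle s,s'\rangle$ into finitely many short intervals. Each defines a band $\mathcal B$ of inputs $s'$. It suffices to find a negative exponent for each band. The symbols $\approx$ and $\lesssim$ allow errors that can be made arbitrarily small with $h$ fixed, by taking short intervals and large $N$. "Typically" means outside an event of exponentially small probability.

Condition on the $\sigma$-field $\mathcal F$ generated by the noise and by $\mathcal V(ts)$, $t\in[-1,1]$. The field $\mathcal W(s')=\mathcal V(s')-\mathcal V(ms)$ is independent of $\mathcal F$. Its entries have covariance
$$\Phi(\langle s',s''\rangle)-\Phi(m'm''), \tag{18}$$
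where $m',m''$ are the overlaps of $s',s''$ with $s$.

Put $r=y-\mathcal V(ms)$. This is a linear combination of a fixed number of Gaussian vectors. So typically, and uniformly in $m$,
$$\tfrac1N\|y\|^2\approx v_0,\qquad \tfrac1N\langle r,y\rangle\approx v(m),\qquad \tfrac1N\|r\|^2\approx2v(m)-v(m^2).$$
Integrating over $\mathcal W(s')$ gives
$$\tfrac1N\log\mathbb E[\ell(s')\mid\mathcal F]\approx F(m):=\tfrac12\xi(m^2)+1-\frac{v(m)}{v(m^2)}. \tag{19}$$
By (12) and Markov's inequality, the exponent of a band is typically
$$\lesssim F(m)+\rho\log\big(\sqrt{1-m^2}+2\Delta\big). \tag{20}$$

*Case $m\le-\eta$.* Since $1-x\le-\log x$, we have $F(m)\le\xi(m)$. By (15), the bound (20) is at most $\rho[-(1-\theta')\eta^2/2+2\Delta]$. This is negative for small $h$.

*Case $m\ge1-\eta$.* Lemma 1 gives $\Phi(m)-\Phi(m^2)\le Vh\log(1+m)\le2V\rho$. Hence (20) is at most
$$\tfrac12\xi(m)+\rho\log\max\{\sqrt{1-m},\Delta\}+c_0\rho.$$
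If $\sqrt{1-m}<\Delta$, use $\xi(m)\le2C_{\rm E}$. The bound is then at most $-\tau+c_0\rho$, which is negative for small $h$.

Otherwise put $\vartheta=V/v_0$. By (1) and the weighted AM–GM inequality,
$$v(m)/v_0\ge1-\vartheta+\vartheta(1-m)^h\ge(1-m)^{\vartheta h}=(1-m)^{\theta\rho}.$$
The bound is then at most $\rho[c_0-\frac{1-\theta}2\log\frac1\eta]<0$.

*Case $\eta\le m\le1-\eta$.* Here the first moment is too crude. In this case $\Phi(m)=O(\rho)$, with constants independent of $h$.

Given $\mathcal F$, the scalar process $X(s')=\langle\hat y,\mathcal W(s')\rangle$ is Gaussian with covariance (18). It is independent of the components of $\mathcal W$ orthogonal to $y$. Put $\zeta=\langle r,\hat y\rangle$ and $v_2=v(m^2)=\sigma^2+\operatorname{Var}X$. Integrating over those components only, we get
$$\frac{\mathbb E[\ell(s')\mid\mathcal F,X]}{\mathbb E[\ell(s')\mid\mathcal F]}=\frac{\sqrt{v_2}}{\sigma}\exp\Big(\frac{\zeta^2}{2v_2}-\frac{(\zeta-X)^2}{2\sigma^2}\Big).$$
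Apply $-x^2/(2\sigma^2)\le-\beta x+\beta^2\sigma^2/2$ with $\beta=\sqrt{N/v_0}$. The exponent is at most
$$\beta X-\tfrac12\beta^2\operatorname{Var}X+\frac{(\zeta-\beta v_2)^2}{2v_2},$$
and typically the last term is $O(N\rho^2)$. Define
$$Z=\int_{\mathcal B}e^{\beta X-\frac12\beta^2\operatorname{Var}X}\,d\mu_a.$$
The variable $\log Z$ is an $O(\sqrt N)$-Lipschitz function of standard Gaussians, so typically $\frac1N\log Z\approx\frac1N\mathbb E\log Z$. By Markov's inequality given $(\mathcal F,X)$, the exponent of the band is typically
$$\lesssim F(m)+\tfrac1N\mathbb E\log Z+O(\rho^2). \tag{21}$$

We use Kahane's inequality [22]: for centered Gaussian processes, $\mathbb E\log\int e^{Y-\frac12\operatorname{Var}Y}d\mu$ does not increase when the covariance of $Y$ is increased pointwise.

Fix $m$ in the interval of the band. For all $x\in[-1,1]$,
$$\Phi(x)\ge\Phi(m)+\Phi'(m)(x-m).$$
For $x\ge0$ this is convexity. For $x<0$ the left side is nonnegative by (17), and the right side is nonpositive. Write $z'=s'-m's$. On $\mathcal B$, the covariance (18) is therefore at least $\Phi'(m)\langle z',z''\rangle-\chi$, for a constant $\chi\ge0$ with
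$$\chi\approx(m-m^2)\Phi'(m)-\Phi(m)+\Phi(m^2).$$
Compare $\beta(X+\sqrt\chi\,\omega)$ with $\beta\sqrt{\Phi'(m)}\langle n,z'\rangle$, where $n$ is standard Gaussian in $s^\perp$. This gives
$$\tfrac1N\mathbb E\log Z\lesssim\frac{\chi-(1-m^2)\Phi'(m)}{2v_0}+\tfrac1N\mathbb E\log\int_{\mathcal B}e^{\beta\sqrt{\Phi'(m)}\langle n,s'\rangle}\mu_a(ds'). \tag{22}$$

Put $E=\Phi'(m)/(\rho v_0)$, and note that $\mathbb E\,\big|\|n\|-\sqrt K\big|=O(1)$. Slice $\mathcal B$ according to $t=\langle\hat n,s'\rangle$, and apply (12) in the direction $ms+t\hat n$. The last term of (22) is
$$\lesssim\rho\max_{t^2\le1-m^2}\Big[\sqrt E\,t+\log\big(\sqrt{1-m^2-t^2}+2\Delta\big)\Big].$$
For $x\in[0,1]$, concavity of the logarithm gives
$$\log(\sqrt x+2\Delta)\le\tfrac12\log(1-m)+\frac{x+8\Delta}{2(1-m)}-\frac12.$$
So the maximum is at most $\frac12E(1-m)-\frac12\psi(m)+4\Delta/\eta$. All terms containing $\Phi'(m)$ now cancel in (22), and
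$$\tfrac1N\mathbb E\log Z\lesssim-\frac{\Phi(m)-\Phi(m^2)}{2v_0}-\frac\rho2\psi(m)+\frac{4\rho\Delta}\eta.$$
Expanding (19) gives $F(m)=[2\Phi(m)-\Phi(m^2)]/(2v_0)+O(\rho^2)$. By (17), the bound (21) is therefore
$$\lesssim\frac{\Phi(m)}{2v_0}-\frac\rho2\psi(m)+O(\rho^2+\rho\Delta)\le-\frac{1-\theta}2\,\rho\,\psi(\eta)+O(\rho^2+\rho\Delta).$$
This is negative for small $h$. A union bound over the bands proves (16). ∎

### D. Comparison with Monomial Fields

The next statement is not needed for Result 1. It is the standard low-degree evidence [17], though not a proof, that the fields of [1] are hard to decode.

**Proposition 3.** *Let $\Phi(u)=Pu^\lambda$ with fixed $\lambda\ge3$. Let $s$ be uniform on $\{\pm K^{-1/2}\}^K$, let $N=O(K)$, and fix any $\sigma>0$. There is $c>0$ such that every $G(A,y)\in L^2(\mathbb Q)$ that is a polynomial of degree at most $cK$ in $A$ satisfies*
$$|\mathbb E\,G-\mathbb E_{\mathbb Q}G|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}G},$$
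*where $\mathbb E$ refers to the true channel.*

*Proof.* The projection of the likelihood ratio onto such functions is the average of $\ell_J(s)$ over $s$, with $J=\lfloor cK\rfloor$. Khintchine's inequality gives $\mathbb E|m|^{3j}\le(3j/K)^{3j/2}$. So the $j$th term of (14) has mean at most $(C\sqrt{j/K})^j$ in modulus. For small $c$, the sum over $1\le j\le J$ tends to zero by dominated convergence. The Cauchy–Schwarz inequality completes the proof. ∎

## V. Derivation of the Main Result

The rate of the scheme is at least
$$(1-\tau)\rho B\log2\ge(1-\tau)\Big[\frac{C_{\rm B}-2\tau}{1+\tau}-C_{\rm E}-\tau-\rho\log2\Big].$$
This exceeds $R$ when $\tau$ and $h$ are small. We choose $\tau$ with $\theta<1$. We then take $h$ so small that Lemma 1 and Proposition 2 apply, that $8e^{-2\tau/h}<f(\tau)$, and that $\theta'(2+5\Delta^2)<2$.

### A. Proof of Reliability

Lemma 1 and Proposition 1 give items 2 and 3 of Result 1. Also, $\|g\|^2/K\to1+\Delta^2/4$ in probability, uniformly over messages. So with probability tending to one, the rescaled estimate is within squared distance $2K(1-q^\star)$ of $g$.

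A symbol can be wrong only if its coordinate is off by at least $2^{-B}\Delta/2$. The fraction of wrong symbols, and hence of wrong bits, is thus at most
$$\frac{8(1-q^\star)}{(2^{-B}\Delta)^2}\le8e^{-2\tau/h}<f(\tau).$$
The outer decoder corrects them.

### B. Proof of Security

All limits below are uniform over messages. Given $M=a$, the pair $(\mathcal V,y_{\rm E})$ has density $L_a=\int\ell\,d\mu_a$ with respect to $\mathbb Q$. Let $\mathcal G_s$ be the complement of the event in (16), and put
$$\tilde L_a=\int\ell(s)\mathbb 1_{\mathcal G_s}\,\mu_a(ds).$$
By (13) and (16),
$$\mathbb E_{\mathbb Q}(L_a-\tilde L_a)\le e^{-cN},\qquad \mathbb E_{\mathbb Q}\tilde L_a^2\le\mathbb E\big[e^{N\xi(m)}\mathbb 1\{|m|\le\eta\}\big]+e^{-cN}, \tag{23}$$
where $m$ is as in Lemma 2(b). By that lemma and (15), the variable in square brackets is uniformly integrable. Moreover, $N\Phi(m)/v_0\to\theta_0\omega^2/2$ in distribution, where $\theta_0=\theta(1-h)$. Hence
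$$\limsup\mathbb E_{\mathbb Q}\tilde L_a^2\le\Gamma:=\mathbb E\,e^{\theta_0\omega^2/2}<\infty.$$

*The output laws merge.* Fix $J$ and a reference message $a_0$, and put $\Lambda=\int\ell_J\,d\mu_{a_0}$. By (14) and Lemma 2(b), both $\mathbb E_{\mathbb Q}\Lambda^2$ and $\mathbb E_{\mathbb Q}L_a\Lambda$ tend to
$$\Gamma_J=\mathbb E\sum_{j\le J}\frac{(\theta_0\omega^2/2)^j}{j!}.$$
Each $\ell_J(s')$ has $O(N^J)$ terms. Each term is a product of at most $2J$ Hermite polynomials in variables that are standard Gaussian under $\mathbb P_s$. By Hölder's inequality, $\|\Lambda\|_{L^2(\mathbb P_s)}=O(N^J)$. Therefore
$$\big|\mathbb E_{\mathbb Q}(L_a-\tilde L_a)\Lambda\big|\le\int\mathbb E_{\mathbb P_s}\big[\mathbb 1_{\mathcal G_s^c}|\Lambda|\big]\,\mu_a(ds)=O(N^Je^{-cN/2}).$$
It follows that $\limsup\mathbb E_{\mathbb Q}(\tilde L_a-\Lambda)^2\le\Gamma-\Gamma_J$. Since $\Lambda$ does not depend on $a$, and $\Gamma_J\uparrow\Gamma$, we conclude that
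$$\max_{a,a'}\ \mathbb E_{\mathbb Q}|L_a-L_{a'}|\to0. \tag{24}$$

*The leakage vanishes.* Let $p$ be any message distribution. Put $\bar L=\sum_ap(a)L_a$ and $\imath=\log(L_M/\bar L)$. Then
$$I(M;y_{\rm E}\mid\mathcal V)=\mathbb E\,\imath\le\int_0^\infty\Pr\{\imath>t\}\,dt.$$
We bound the integrand in three ways.

- It is at most $(1-e^{-t})^{-1}\sum_ap(a)\,\mathbb E_{\mathbb Q}|L_a-\bar L|$. By (24), this tends to zero for each $t>0$.
- It is at most $\Pr\{L_M>e^{t/2}\}+\Pr\{\bar L<e^{-t/2}\}$. By (23), Cauchy–Schwarz and $\mathbb Q\{L_a>e^{t/2}\}\le e^{-t/2}$, this is $O(e^{-t/4})+e^{-cN}$.
- It is at most $2^{KB}e^{-t}$, because $\imath\le-\log p(M)$.

Use the third bound for $t\ge KB$. On $[0,KB]$, use the first two and dominated convergence. The integral tends to zero uniformly in $p$, which proves security.

*The estimate vanishes.* Given $M=a$, draw $s'$ from the posterior $\ell(s')\mu_a(ds')/L_a$. Then
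$$\mathbb E\,\|\mathbb E[s\mid y_{\rm E},\mathcal V,M=a]\|^2=\mathbb E\langle s,s'\rangle.$$
Fix $\varepsilon\in(0,\eta)$. The integral of $\ell$ over $|\langle s,s'\rangle|>\eta$ tends to zero in probability by (16). Its integral over $\varepsilon<|\langle s,s'\rangle|\le\eta$ has mean
$$\mathbb E\big[e^{N\xi(m)}\mathbb 1\{\varepsilon<|m|\le\eta\}\big],$$
which tends to zero by uniform integrability. The denominator satisfies $\Pr\{L_a\le x\}\le x$. Hence $\langle s,s'\rangle\to0$ in probability, and item 4 follows. This completes the proof of Result 1. ∎

## VI. Conclusions

An isotropic Gaussian field can hide its input from one receiver while a slightly better receiver inverts it in logarithmically many steps. The covariance that achieves this has no linear term, and its degree-$d$ coefficient decays like $d^{-1-h}$. With coset inputs and an outer error-correcting code, these fields achieve every rate below the secrecy capacity.

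Two questions remain open. Our inputs are real-valued, and we do not know whether uniform bipolar inputs admit such a covariance. The degree of our field is also very large. It would be useful to know whether a random-feature approximation keeps both guarantees at a cost whose exponent does not depend on the gap to capacity.
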